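# A Bootstrap Specification Test with Generated Regressors When the Link Has No Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lapenta (2022) tests index models with a nonparametrically generated regressor by a wild bootstrap that never computes the derivative of the unknown link. Its theory nevertheless needs this derivative to exist and to be estimable at rate $n^{-1/4}$. We ask what happens when the link is only bounded and measurable. For given index coefficients and a smooth nondegenerate design, the bootstrap keeps its level for every such link if and only if one of two conditions holds: the index satisfies a rank condition, or the bandwidth for the link is of smaller order than the first step bandwidth. Otherwise its asymptotic size is one, even at a fixed link that is Hölder continuous of every order below one. Perturbing the observations instead of the fitted values gives a test that is asymptotically exact in all these cases. Without a derivative, the test can lose its power against root-$n$ alternatives.

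**Keywords**: Hypothesis Testing, Wild Bootstrap, Generated Regressors, Nonsmooth Link, Twicing.

**JEL Classification**: C12, C14, C15

## 1 Introduction

An economic model often implies that a conditional mean depends on the covariates only through an index. It rarely implies that the dependence is smooth. In a binary choice model the link is the distribution function of an unobservable, so it jumps whenever a positive share of agents have the same threshold. When the index contains an estimated regressor, the usual correction for the first step is proportional to the derivative of the link. For such models it is not defined.

Let $Y$ and $D$ be scalars and let $U=(X,Z)$ with $Z\in\mathbb R^p$. The vector $X$ collects the regressors that are not in $Z$. It may be empty and it may contain $D$. With $H(Z)=\mathbb E\{D|Z\}$, consider
$$
\mathcal H_0:\ \mathbb E\{Y|U\}=G(W)\ \text{ for some measurable }G,\qquad W=A_1X+A_2Z+\gamma H(Z)\in\mathbb R^d. \tag{1}
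$$
Under the index restriction maintained by Lapenta (2022), this is the hypothesis in each of that paper's applications. Lapenta's test combines bias-corrected kernel residuals with a two-equation wild bootstrap, and one of its main attractions is that $\nabla G$ is never computed. Does $\nabla G$ have to exist?

Our first contribution answers this question for Lapenta's bootstrap. Let $h$ be the bandwidth for $G$ and $b$ the bandwidth for $H$. There are three cases.

- If $\gamma$ is in the range of $A_1$, the test is asymptotically exact for every bounded measurable link.
- If $h/b\to0$, the test keeps its level for every such link, although the statistic may diverge under the null at an unknown rate.
- In the remaining nondegenerate cases, there is a fixed link at which the null rejection probability tends to one along a subsequence. This link is Hölder continuous of every order below one.

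The last case includes $h=b$ in sample selection models, in games, and in the model of Blundell and Powell (2004). The smoothness of the counterexample is sharp, since the test is exact at every fixed Lipschitz link.

Our second contribution is a bootstrap that is exact in all three cases. It adds the wild perturbations to the observed $(Y,D)$ and recenters the resulting process. It needs no derivative, no further bandwidth, and no knowledge of the rate at which the statistic diverges. We also show that the derivative matters for power. When $X$ is empty, a square-integrable derivative in the direction $\gamma$ gives power against root-$n$ alternatives, and its absence on the tested region removes that power.

Our setting is narrower than Lapenta's in other respects. The design density and $H$ are infinitely differentiable, and the trimming is fixed and smooth. We test (1) at given coefficients, and we treat unknown coefficients by test inversion instead of semiparametric least squares. Our class of links contains the constants, at which the coefficients are not identified. All results are asymptotic, and we report no simulations.

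**Related literature.** The expansions with generated regressors in Mammen, Rothe, and Schienle (2012, 2016), Hahn and Ridder (2013), and Escanciano, Jacho-Chávez, and Lewbel (2014) differentiate the link. The debiased regression estimators of Wu et al. (2026) assume two derivatives. The locally robust methods of Escanciano and Pérez-Izquierdo (2023) and Escanciano (2026) need a square-integrable first step influence function, which need not exist here. Song (2012) observed that averages of conditional expectations can be smoother in an index than the conditional expectations themselves. Chen and Gao (2025) obtain slower than root-$n$ inference for integrals over $\{H\geq0\}$, which corresponds to a *known* step link. We know of no earlier bootstrap theory for a nonparametrically generated regressor and an unknown link without smoothness.

Several of our ingredients are borrowed. The bias of a twicing estimator is a product of two smoothing errors (Newey, Hsieh, and Robins, 2004), and we use this to place all the smoothness on the weight function. The sensitivity of the wild bootstrap to its pilot fit goes back to Härdle and Marron (1991). Randomly centered bootstrap laws are studied by Cavaliere and Georgiev (2020). Our recentered scheme is in the spirit of perturbation resampling (Jin, Ying, and Wei, 2001), and it keeps Lapenta's use of one multiplier for both equations.

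**Organization of the paper.** Section 2 defines the statistic and expands it. Section 3 contains the results on the two bootstraps. Section 4 applies them to the leading models. Appendices A and B give the proofs, and Appendix C collects two auxiliary lemmas.

## 2 The Test

For a function $v$ on $\mathbb R^p$ and $u=(x,z)$, put $q_v(u)=A_1x+A_2z+\gamma v(z)$. Write $q=q_H$, so that $W=q(U)$, and let $V=D-H(Z)$. The empirical mean is $\mathbb P_n$. For a kernel $J$ on $\mathbb R^k$ we write $J_t=t^{-k}J(\cdot/t)$ and $\widetilde J=2J-J*J$. A ratio with zero denominator is set to zero.

### 2.1 The Test Statistic

**First step estimation.** For responses $R=(R_1,\dots,R_n)$ and a kernel $L$, define
$$
(M_ZR)(z)=\frac{\mathbb P_n R\,L_b(z-Z)}{\mathbb P_nL_b(z-Z)},\qquad \widetilde H[R]=(2M_Z-M_Z^2)R .
$$
Here a function is identified with its values at the data points. The kernel estimator of $H$ is $\widehat H=M_ZD$, and its bias-corrected version is $\widetilde H[D]$.

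**Estimation of the link.** Let $\omega=\omega(U)$ be a trimming weight and $K$ a kernel. Put
$$
(\mathcal K_vR)(w)=\mathbb P_n\,\omega R\,K_h(w-q_v(U)),\qquad F_v=\mathcal K_v1,\qquad (M_vR)_i=\frac{\mathcal K_vR}{F_v}(q_v(U_i)).
$$
The bias-corrected residuals are $(I-M_v)^2R$. Given weight functions $\varphi_s$, $s\in\mathcal S$, define
$$
T_s(R,v)=\mathbb P_n\,\omega\,\{(I-M_v)^2R\}\,F_v(q_v(U))\,\varphi_s(U,v(Z)).
$$
With $\|\cdot\|_\mu$ the norm of $L^2(\mathcal S,\mu)$, the statistic is
$$
S_n=n\|T\|_\mu^2,\qquad T=T(Y,\widetilde H[D]).
$$
Apart from the trimming, this is Lapenta's statistic at given coefficients.

### 2.2 Assumptions and Asymptotic Behavior of the Test Statistic

Below, "near" a set means on some fixed neighborhood of it.

**Assumption 1.** (i) For each $n$ the sample is iid, $Y$ and $D$ are uniformly bounded, and the law of $(U,D)$ does not depend on $n$. (ii) $\omega\geq0$ belongs to $C_c^\infty$, and $U$ has a $C^\infty$ density $f$ near $\operatorname{supp}\omega$. (iii) Near the projection $\mathcal Z$ of $\operatorname{supp}\omega$ on $\mathbb R^p$, $H$ is $C^\infty$ and $Z$ has a positive $C^\infty$ density $f_Z$. (iv) The Jacobian of $q$ has rank $d$ on $\operatorname{supp}\omega$.

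By (iv), the measure $\mathbb E\{\omega\,;W\in dw\}$ has a $C_c^\infty$ density $m$. Define
$$
\iota_s(W)=\frac{\mathbb E\{\omega\varphi_s(U,H(Z))|W\}}{\mathbb E\{\omega|W\}},\qquad \varphi_s^\perp=\varphi_s(U,H(Z))-\iota_s(W),\qquad g_s(U)=\omega\,m(W)\varphi_s^\perp .
$$
Then $\mathbb E\{g_s|W\}=0$.

**Assumption 2.** (i) $\mathcal S$ is a compact cube and $\mu$ is finite. We have $\varphi_s(u,v)=\chi(A_1x+A_2z+\gamma v)\phi_s(u,v)$, where $\chi\in C_c^\infty(\{m>0\})$ and $\phi$ is real and $C^\infty$ in $(s,u,v)$. (ii) For some $c>0$, $\mathbb E\{V^2|Z\}\geq c$ near $\mathcal Z$ and $\mathbb E\{\operatorname{Var}(Y|U,D)|U\}\geq c$ on $\operatorname{supp}\omega$. Also $\mathbb E\|g\|_\mu^2>0$.

**Assumption 3.** $K$ and $L$ are even $C_c^\infty$ kernels of orders $r\geq2$ and $r_H\geq2$. Each of $h$ and $b$ is a constant times a negative power of $n$, and $\delta:=d_G+d_H/h=o(n^{-1/4})$, where
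$$
d_G=\sqrt{\frac{\log n}{nh^d}}+h^r,\qquad d_H=\sqrt{\frac{\log n}{nb^p}}+b^{r_H}.
$$

**Assumption 4.** $Y=G_n(W)+\Delta_n(U)+\varepsilon$, with $\mathbb E\{\varepsilon|U\}=0$ and $\|\Delta_n\|_\infty=O(n^{-1/4})$. The functions $G_n$ are measurable, uniformly bounded, and relatively compact in $L^2(\mathcal W)$, where $\mathcal W\subset\{m>0\}$ is a compact neighborhood of $\operatorname{supp}\chi$.

The null corresponds to $\Delta_n=0$. Assumption 4 holds for every fixed bounded measurable link. Since it allows sequences, our statements about the level are uniform over bounded $L^2$-compact classes, such as a ball of functions of bounded variation.

Lapenta's bandwidth conditions imply $\delta/h=o(n^{-1/4})$, where the extra factor $1/h$ serves to estimate $\nabla G$. Assumption 3 drops this factor. It does not force undersmoothing, and it does not order the bandwidths. For instance, if $p=2$, $d=1$, $r=r_H=4$ and $b=n^{-1/10}$, both $h=n^{-1/9}$ and $h=b$ are allowed.

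The leading weights are $\phi_s=\cos(s^Tu)+\sin(s^Tu)$, with $\mu$ having a positive density near the origin. For these weights and any bounded $R$, the Fourier argument of Bierens (1982) shows that $\|\mathbb E\{Rg\}\|_\mu=0$ if and only if $\mathbb E\{R|U\}$ is a function of $W$ on the window $\{\omega\chi(W)\neq0\}$.

For a smooth function $\Gamma$, let
$$
a_s[\Gamma](z)=\mathbb E\{g_s(U)\,\gamma^T\nabla\Gamma(W)\,|\,Z=z\}.
$$
The usual first step correction involves $a[G]$. Three different smoothed versions of it appear here:
$$
a_0=a[\widetilde K_h*G_n],\qquad a_1=a[K_h*G_n],\qquad a_2=a[\widetilde K_h*K_h*G_n].
$$
Finally, put
$$
\rho=\varepsilon g(U)-V(\widetilde L_b*a_0)(Z),\qquad \sigma_n^2=\mathbb E\|\rho\|_\mu^2,\qquad \theta_n=\mathbb E\{\Delta_ng\}.
$$

**Proposition 2.1.** *Under Assumptions 1–4, uniformly in $s\in\mathcal S$,*
$$
\sqrt n\,T=\sqrt n\,\mathbb P_n\rho+\sqrt n\,\theta_n+o_P(1).
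$$

For a smooth link this reduces to Lapenta's expansion without the terms due to estimated coefficients. In general $\sigma_n$ may diverge, and $S_n/\sigma_n^2$ need not have a limit law. The remainder is $o_P(1)$ nonetheless.

## 3 The Bootstrap Test

Let $\xi_i$ be bounded iid multipliers with mean zero and variance one, independent of the sample. Put $\widehat G_i=(M_{\widehat H}Y)_i$. In both schemes below $U_i$ is kept fixed, also when it contains $D_i$.

**Lapenta's bootstrap.** Generate
$$
Y_i^*=\widehat G_i+\xi_i(Y_i-\widehat G_i),\qquad D_i^*=\widehat H(Z_i)+\xi_i(D_i-\widehat H(Z_i)),
$$
and set $T^*=T(Y^*,\widetilde H[D^*])$. The critical value $c^*$ is the conditional $1-\alpha$ quantile of $n\|T^*\|_\mu^2$, for a fixed $\alpha\in(0,1)$.

**The recentered bootstrap.** Generate
$$
Y_i^\circ=Y_i+\xi_i(Y_i-\widehat G_i),\qquad D_i^\circ=D_i+\xi_i(D_i-\widehat H(Z_i)),
$$
and set $T^\circ=T(Y^\circ,\widetilde H[D^\circ])$. The critical value $c^\circ$ is the conditional $1-\alpha$ quantile of $n\|T^\circ-T\|_\mu^2$.

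**Proposition 3.1.** *Under Assumptions 1–4, uniformly in $s\in\mathcal S$,*
$$
\sqrt n\,T^*=\sqrt n\,\mathbb P_n\xi\rho^*+B_n+o_P(1),\qquad \sqrt n\,(T^\circ-T)=\sqrt n\,\mathbb P_n\xi\rho+o_P(1),
$$
*where*
$$
\rho^*=\varepsilon g(U)-V(\widetilde L_b*a_2)(Z),\qquad B_n=\sqrt n\,\mathbb P_nV\{L_b*(a_1-\widetilde L_b*a_2)\}(Z).
$$

Thus Lapenta's bootstrap departs from the sample process in two ways. It smooths the link once more, so that $a_2$ replaces $a_0$. It is also centered at $B_n$, which depends on the sample only. Neither departure is visible for a smooth link. The next result determines their effect in general.

**Proposition 3.2.** *Let Assumptions 1–4 hold with $\Delta_n=0$.*

*(i) Suppose that $\gamma\in\operatorname{range}(A_1)$, or that the weak derivatives $\gamma^T\nabla G_n$ exist and are relatively compact in $L^2(\mathcal W)$. Then $\Pr(S_n>c^*)\to\alpha$.*

*(ii) If $h/b\to0$, then $\limsup_n\Pr(S_n>c^*)\leq\alpha$.*

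*(iii) Suppose that $\gamma\notin\operatorname{range}(A_1)$, that $h/b\not\to0$, and that $\mathbb E\|\mathbb E\{g|Z\}\|_\mu^2>0$. Then there is a fixed $G:\mathbb R^d\to[1/4,3/4]$, Hölder continuous of every order below one, with the following property. If $Y$ is Bernoulli$(G(W))$ given $(U,D)$, then*
$$
\limsup_n\Pr(S_n>c^*)=1 .
$$

When $X$ is empty, the range of $A_1$ is $\{0\}$ and the last condition in (iii) is part of Assumption 2. For the Fourier weights above, that condition excludes only the case where $Z$ is a function of $W$ on the window.

The failure in (iii) is tied to the bias correction. Consider a ripple in $G$ with wavelength of order $h$, which $K_h$ damps by a small factor $k$, and suppose $b/h\to0$. The twicing kernel damps it only by about $2k$. The first step error therefore enters the sample process with factor $2k$, the bootstrap center with factor $k$, and the bootstrap noise with a factor of order $k^2$. So $\sqrt{S_n}$ is about twice $\sqrt{c^*}$.

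If $h/b\to0$, the first step error varies too slowly to interact with such a ripple. The bootstrap noise then has the right law. By Anderson's inequality, the random center can only raise the critical value.

For the recentered bootstrap no ordering of the bandwidths is needed.

**Proposition 3.3.** *Let Assumptions 1–4 hold.*

*(i) If $\Delta_n=0$, then $\Pr(S_n>c^\circ)\to\alpha$.*

*(ii) If $\sqrt n\|\theta_n\|_\mu/\sigma_n\to\infty$, then $\Pr(S_n>c^\circ)\to1$. We always have $\sigma_n=O(1/\max(h,b))$, and $\sigma_n=O(1)$ under either condition of Proposition 3.2(i).*

*(iii) Let $X$ be empty and let $G_n=G$. Suppose the distribution $\gamma^T\nabla G$ is not locally square integrable on the open set $\{q(z):\|g(z)\|_\mu>0\}$. Then $\sigma_n\to\infty$, and $\Pr(S_n>c^\circ)\to\alpha$ whenever $\|\Delta_n\|_\infty=O(n^{-1/2})$.*

Part (iii) concerns this statistic. It is not a lower bound for all tests.

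We now allow unknown coefficients. Let $(A_1,A_2,\gamma,\chi,\phi)$ depend smoothly on $\beta$ in a compact set $B$, and define
$$
\widehat B=\{\beta\in B:S_n(\beta)\leq c^\circ(\beta)\}.
$$
The composite hypothesis is rejected when $\widehat B$ is empty.

**Proposition 3.4.** *(i) If Assumptions 1–4 hold at $\beta_0$ with $\Delta_n=0$, then $\Pr(\beta_0\in\widehat B)\to1-\alpha$. Hence $\limsup_n\Pr(\widehat B=\emptyset)\leq\alpha$.*

*(ii) Let the law of the data be fixed. Let Assumptions 1–3 hold at each $\beta\in B$, with $\chi$ supported in a compact subset of $\{(\beta,w):m_\beta(w)>0\}$. If $\|\mathbb E\{Yg_\beta\}\|_\mu>0$ for every $\beta\in B$, then $\Pr(\widehat B=\emptyset)\to1$.*

## 4 Main Applications

We go through the models in Lapenta (2022), maintaining Assumptions 1–4. The recentered test is exact in each of them.

**Binary choice with a single index.** In the semiparametric version of Rivers and Vuong (1988), $X=D$ and $W=\beta_DD+\beta_1^TZ_1+\beta_V(D-H(Z))$, where $Z_1$ is a subvector of $Z$. The range condition holds whenever $\beta_D+\beta_V\neq0$. Lapenta's bootstrap is then exact and has root-$n$ power for any error distribution, including a discrete one. This is the model of Lapenta's simulations, so the failure in Proposition 3.2(iii) would not appear there.

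**Control functions with two indices.** In Blundell and Powell (2004), and in the index version of Newey, Powell, and Vella (1999), $W=(\beta_DD+\beta_1^TZ_1,\ D-H(Z))$. Here $A_1=(\beta_D,1)^T$ and $\gamma=(0,-1)^T$. The range condition fails as soon as $\beta_D\neq0$.

**Sample selection.** The index consists of a linear combination of the covariates and the propensity score $H(Z)$. The last row of $A_1$ is zero and $\gamma=(0,1)^T$. The range condition always fails.

**Games with incomplete information.** All covariates enter the rival's choice probability $H(Z)$, so $X$ is empty. The range condition fails whenever there is strategic interaction. By Proposition 3.3(iii), one atom in the distribution of private information, located in the tested region, then makes $\sigma_n$ diverge.

In the last three cases, under the nondegeneracy condition of Proposition 3.2(iii), Lapenta's critical values are valid for all bounded links exactly when $h/b\to0$. The usual rates $h\asymp n^{-1/(2r+d)}$ and $b\asymp n^{-1/(2r_H+p)}$ have this property if and only if $2r+d<2r_H+p$.

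# Appendix

We omit the subscripts $n$ and $s$ where possible. The operator $P$ integrates over a new draw of an observation and its multiplier, with estimated functions held fixed. We write $\langle a,\eta\rangle=\int a\eta f_Z$. Assumption 3 gives $\delta=O(n^{-1/4-\kappa})$ for some $\kappa>0$, and $1/h=o(n^{1/4})$.

With probability tending to one, the statistics use functions of $w$ only within $O(h)$ of $\operatorname{supp}\chi$, and functions of $z$ only within $O(b)$ of $\mathcal Z$. All bounds refer to small fixed neighborhoods of these sets, on which $m$ and $f_Z$ are bounded away from zero. We cut functions off smoothly outside them when convenient.

Two further pieces of notation are used throughout.

- For a random function $\ell$, we write $\ell=O_t(e)$ if $\|\partial^j\ell\|_\infty=O_P(e\,t^{-|j|})$ for every multi-index $j$.
- For deterministic functions supported in a fixed compact set, we write $e_n\approx0$ if $\|e_n\|_\infty=O(1)$, $\|e_n\|_{L^2}\to0$, and $|\int e_n\ell|\leq C(h^r+b^{r_H})\|\ell\|_{C^N}$ for some fixed $N$ and all smooth $\ell$.

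The expansions are linear in $\varphi_s$ and do not use Assumption 2(ii). They therefore apply also to every derivative in $s$, so their remainders are $o_P(1)$ in each $C^N(\mathcal S)$. We often use that a centered average of iid terms with vanishing variance is $o_P(n^{-1/2})$. This holds uniformly in $s$ by Sobolev's inequality, because the variances of the derivatives in $s$ vanish too.

## A Asymptotic Analysis

### A.1 Proof of Proposition 2.1

The map $R\mapsto T(R,v)$ is linear. Apply Lemma A.1(i) to $Y-\Delta$ and Lemma A.1(ii) to $\Delta$. For some $e\approx0$,
$$
T=\mathbb P_n\varepsilon g+\mathbb P_n\Delta g-\langle a_0+e,\widetilde H[D]-H\rangle+o_P(n^{-1/2}).
$$
By Lemma A.2(i), the inner product equals $\mathbb P_nV\widetilde L_b*(a_0+e)+o_P(n^{-1/2})$. The term in $e$ is a centered average of terms with vanishing variance. Finally, $\mathbb P_n\Delta g=\theta_n+O_P(n^{-3/4})$. ∎

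**Lemma A.1.** *Let $v=H+\eta$ with $\eta=O_b(d_H)$.*

*(i) Let $R$ be a uniformly bounded function of one observation and its multiplier. Suppose $\mathbb E\{R|U\}=\Gamma_n(W)$, with $\Gamma_n$ bounded and relatively compact in $L^2$. Then, for some $e\approx0$,*
$$
T(R,v)=\mathbb P_n(R-\Gamma(W))g-\langle a[\widetilde K_h*\Gamma]+e,\eta\rangle+o_P(n^{-1/2}).
$$

*(ii) For any array $R'$, $T(R',v)=\mathbb P_nR'g+O_P(\delta\max_i|R_i'|)$.*

*Proof.* **Step 1: preliminary bounds.** By Lemma C.1(i), the $\omega$-weighted share of indices $W_i$ in a ball of radius $Ch$ is $O_P(h^d)$, uniformly in the center. Since $d_H=o(h)$, it follows that $\mathcal K_vR'=O_h(\max_i|R'_i|)$. For $Q$ as in Lemma C.1, the mean value theorem also gives
$$
\mathcal K_vQ=\mathcal K_HQ+O_h(d_H/h)=\mathbb E\mathcal K_HQ+O_h(\delta). \tag{2}
$$
Define
$$
\psi=\varphi(U,v(Z))-\iota(q_v(U)),\qquad \widehat\Psi=\mathcal K_v(2R-M_vR),\qquad \widehat I=\iota F_v-\mathcal K_v(\iota\circ q_v),
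$$
and put $\bar\Gamma=K_h*(m\Gamma)/m$ and $\Psi=\widetilde K_h*(m\Gamma)$. From (2) we get $(M_vR)_i=\bar\Gamma(W_i)+O_P(\delta)$ uniformly, and then
$$
F_v-m,\quad \widehat\Psi-\Psi,\quad \widehat I,\quad \mathcal K_v\psi\quad\text{are all }O_h(\delta). \tag{3}
$$
The last bound uses $\mathbb E\{\omega\varphi^\perp|W\}=0$. No smoothness of $\Gamma$ is needed, because $\bar\Gamma$ and $\Psi$ are already smoothed.

Write $\varphi=\psi+\iota\circ q_v$. Since $K$ is even, exchanging sums gives the exact identity
$$
T(R,v)=\mathbb P_n\omega\psi\{RF_v(q_v)-\widehat\Psi(q_v)\}+\mathbb P_n\omega(R-M_vR)\widehat I(q_v)=:T_1+T_2 . \tag{4}
$$
It holds for any array. Moreover $\mathbb P_n\omega\psi\widehat\Psi(q_v)=\mathbb P_n\omega(2R-M_vR)(\mathcal K_v\psi)(q_v)$. With $R'$ in place of $R$, these identities and the bounds on $F_v$, $\widehat I$ and $\mathcal K_v\psi$ prove (ii).

**Step 2: the term $T_1$.** Let $\dot\psi=\partial_v\varphi(U,H(Z))-\gamma^T\nabla\iota(W)$. Taylor's formula and (3) give
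$$
\begin{aligned}
\psi&=\varphi^\perp+\dot\psi\eta+O_P(d_H^2),\\
F_v(q_v)&=F_v(W)+\gamma^T\nabla m(W)\eta+O_P(\delta^2),\\
\widehat\Psi(q_v)&=\widehat\Psi(W)+\gamma^T\nabla\Psi(W)\eta+O_P(\delta^2).
\end{aligned}
$$
Hence, with all functions of $w$ evaluated at $W$,
$$
T_1=\mathbb P_n\omega\varphi^\perp(RF_v-\widehat\Psi)+\mathbb P_n\omega\eta\{\dot\psi(Rm-\Psi)+\varphi^\perp\gamma^T(R\nabla m-\nabla\Psi)\}+O_P(\delta^2).
$$
Both $\omega\varphi^\perp$ and $\omega\varphi^\perp R$ have conditional mean zero given $W$. Lemma C.1(ii) therefore lets us replace $(F_v,\widehat\Psi)$ by $(m,\Psi)$ in the first average. Lemma C.2(ii) gives
$$
\Psi-m\Gamma\approx0,\qquad \nabla\Psi-\Gamma\nabla m-m\nabla(\widetilde K_h*\Gamma)\approx0. \tag{5}
$$
So the first average is $\mathbb P_n(R-\Gamma)g+o_P(n^{-1/2})$.

In the second average, the coefficient of $\eta$ is $O(1/h)$. By Lemma C.1(ii) we may replace $\mathbb P_n$ by $P$, and then $R$ by $\Gamma(W)$. By (5) and Lemma C.2(i), the result is $-\langle a[\widetilde K_h*\Gamma]+e,\eta\rangle$ with $e\approx0$.

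**Step 3: the term $T_2$.** Put $\Lambda=m\Gamma-K_h*(m\Gamma)$. By (3) and Lemma C.1(ii),
$$
T_2=\mathbb P_n\omega(R-\bar\Gamma(W))\widehat I(W)+O_P(\delta^2)=\int\Lambda\widehat I+o_P(n^{-1/2}).
$$
The integral equals $\mathbb P_n\omega j(q_v)$, where $j=K_h*(\iota\Lambda)-\iota K_h*\Lambda$. Since $\iota$ is smooth, $\|\partial^lj\|_\infty=O(h^{1-|l|})$. Expanding in $\eta$ and using Lemma C.1(ii) once more,
$$
T_2=\int jm+P\{\omega\gamma^T\nabla j(W)\eta\}+o_P(n^{-1/2}).
$$
Lemma C.2(ii) gives $\nabla j\approx0$, so the second term can be absorbed in $e$. For the first, let $\bar I=\iota K_h*m-K_h*(\iota m)$, which is $O(h^r)$ in every $C^N$. Then
$$
\int jm=\int\Lambda\bar I=\int m\Gamma\,(\bar I-K_h*\bar I)=O(h^{2r})=o(n^{-1/2}).\qquad∎
$$

Call a deterministic sequence $a$ a *weight* if it is supported within $O(b)$ of $\mathcal Z$, is uniformly $O(1/h)$, and is relatively compact in the Sobolev space $\mathbb H^{-1}$. By Lemma C.2(iii), $a_0$, $a_1$ and $a_2$ are weights. So are the functions $e\approx0$ above. Convolution with $L_b$ preserves the class.

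**Lemma A.2.** *Let $a$ be a weight and $Q$ a bounded function of $\xi$. Put $D_Q=H(Z)+QV$.*

*(i) The functions $\widehat\eta=M_ZD_Q-H$ and $\widetilde H[D_Q]-H$ are $O_b(d_H)$. There is a deterministic $\eta_b$, of order $b^{r_H}$ in every $C^N$, such that*
$$
\begin{aligned}
\langle a,\widehat\eta\rangle&=\mathbb P_nQV\,L_b*a+\langle a,\eta_b\rangle+o_P(n^{-1/2}),\\
\langle a,\widetilde H[D_Q]-H\rangle&=\mathbb P_nQV\,\widetilde L_b*a+o_P(n^{-1/2}).
\end{aligned}
$$

*(ii) If $\eta=O_b(d_H)$, then $M_Z(Q\eta)=O_b(d_H)$ and*
$$
\langle a,M_Z(Q\eta)\rangle=(\mathbb EQ)\langle L_b*a,\eta\rangle+o_P(n^{-1/2}).
$$
*The same holds with $(\widetilde H[\cdot],\widetilde L)$ in place of $(M_Z,L)$.*

*Proof.* By Lemma C.1(i), the denominator of $M_Z$ is $f_Z+O_b(d_H)$. The numerators of $\widehat\eta$, $M_Z(QV)$ and $M_Z(Q\eta)$ are $O_b(d_H)$. This gives the size bounds for $M_Z$. It also lets us replace the denominator by $f_Z$ in each inner product, at a cost $O_P(d_H^2/h)$.

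In (ii) this leaves $\mathbb P_nQ\eta\,L_b*a$, to which Lemma C.1(ii) applies. Using the result twice gives the statements for $\widetilde H$.

For $\widehat\eta$, put $\eta_b=\{L_b*(Hf_Z)-H\,L_b*f_Z\}/f_Z$. We are left with
$$
\mathbb P_nQV\,L_b*a+\langle a,\eta_b\rangle+(\mathbb P_n-P)\{H\,L_b*a-L_b*(Ha)\}.
$$
The last term is $o_P(n^{-1/2})$ by Lemma C.2(iii). Finally,
$$
\widetilde H[D_Q]-H=\widehat\eta-M_Z\widehat\eta+M_Z(QV).
$$
The results already proved give the size bound and the last formula in (i), up to the bias $\int a\{f_Z\eta_b-L_b*(f_Z\eta_b)\}$. This is $O(b^{2r_H})$, because $a$ is bounded in $\mathbb H^{-1}$. ∎

## B Bootstrap Analysis

Probabilities refer to the joint law of the sample and the multipliers. The conditional probability given the sample is $\Pr^*$.

### B.1 Proof of Proposition 3.1

Put $Y^0=Y-\Delta$, $\widehat\eta=\widehat H-H$, $\bar G=K_h*(mG)/m$ and $\widehat G=\mathcal K_{\widehat H}Y/F_{\widehat H}$. By (2), $\widehat G-\bar G=O_h(n^{-1/4})$. So $\zeta_i:=\widehat G_i-\bar G(W_i)$ is uniformly $O_P(n^{-1/4})$, and
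$$
\zeta_i=(\widehat G-\bar G)(W_i)+\gamma^T\nabla\bar G(W_i)\widehat\eta(Z_i)+o_P(n^{-1/2}).
$$
Let $Q$ be a bounded function of $\xi$. Since $\mathbb E\{g|W\}=0$, Lemma C.1(ii) yields
$$
\mathbb P_nQ\zeta g=(\mathbb EQ)\langle a[\bar G],\widehat\eta\rangle+o_P(n^{-1/2}). \tag{6}
$$
Lemma C.2 gives $\bar G-G\approx0$, $a[\bar G]-a_1\approx0$ and $a[\widetilde K_h*\bar G]-a_2\approx0$.

For Lapenta's bootstrap, write
$$
Y^*=\{\bar G(W)+\xi(Y^0-\bar G(W))\}+\{(1-\xi)\zeta+\xi\Delta\},\qquad D^*=D_\xi+(1-\xi)\widehat\eta .
$$
Apply Lemma A.1(i), with $\Gamma=\bar G$, to the first part of $Y^*$. Apply Lemma A.1(ii) and (6) to the second part. Apply the two parts of Lemma A.2 to the two parts of $D^*$. We obtain
$$
T^*=\mathbb P_n\xi\rho^*+\langle a_1-\widetilde L_b*a_2+e,\widehat\eta\rangle+o_P(n^{-1/2}),\qquad e\approx0.
$$
By Lemma A.2(i), the inner product equals
$$
n^{-1/2}B_n+\langle a_1-\widetilde L_b*a_2+e,\eta_b\rangle+o_P(n^{-1/2}).
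$$
Test $a_1-a_2$ and $a_2-\widetilde L_b*a_2$ against a smooth function $\ell$, and move all derivatives and convolutions onto $\ell$ using Lemma C.2(i). Both integrals are $O(h^r+b^{r_H})\|\ell\|_{C^N}$ for a fixed $N$. So the term in $\eta_b$ is $O((h^r+b^{r_H})b^{r_H})=o(n^{-1/2})$.

For the recentered bootstrap, write
$$
Y^\circ=\{Y^0+\xi(Y^0-\bar G(W))\}+\{(1+\xi)\Delta-\xi\zeta\},\qquad D^\circ=D_{1+\xi}-\xi\widehat\eta .
$$
Now Lemma A.1(i) applies with $\Gamma=G$. The terms in $\zeta$ and $\widehat\eta$ are negligible, since $\mathbb E\xi=0$. Hence $T^\circ=\mathbb P_n(1+\xi)\rho+\theta_n+o_P(n^{-1/2})$. Subtracting the expansion in Proposition 2.1 completes the proof. ∎

### B.2 Proof of Proposition 3.2

(i) Suppose $\gamma=A_1t$. Then $(\gamma^T\nabla\Gamma)\circ q=t^T\nabla_x(\Gamma\circ q)$, and integration by parts in $x$ gives
$$
a[\Gamma](z)=-f_Z(z)^{-1}\int\Gamma(q(u))\,t^T\nabla_x(gf)(u)\,dx .
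$$
By Lemma C.2(i), this extends $a[\cdot]$ to a bounded map on $L^2$. Under either hypothesis in (i), $a[G_n]$ is therefore well defined and relatively compact in $L^2$.

Approximate identities converge uniformly on compact subsets of $L^2$. So each $a_j$, and each of its convolutions in Proposition 3.1, differs from $a[G_n]$ by $o(1)$ in $L^2$. Thus $\sigma_n=O(1)$, and both $B_n$ and $\sqrt n\,\mathbb P_n\xi(\rho^*-\rho)$ are $o_P(1)$ in every $C^N(\mathcal S)$. By Lemma B.1, $\mathbb F_n(S_n)$ is asymptotically uniform and $\mathbb F_n(c^*)\to1-\alpha$ in probability.

(ii) By Lemma B.2, $\|\sqrt n\,\mathbb P_n\xi(\rho^*-\rho)\|_\mu=O_P(n^{-\kappa}\sigma_n)$. By Lemma B.1, $\mathbb F_n(S_n)$ is asymptotically uniform and $\mathbb F_n(c^*)\geq1-\alpha-o_P(1)$.

(iii) **Step 1: a ripple.** Choose $t\in\mathbb R^d$ with $t^TA_1=0$ and $t^T\gamma=1$. Then $\vartheta(z)=t^Tq(u)$ depends on $z$ only, and $\nabla\vartheta\neq0$ on $\mathcal Z$ by Assumption 1(iv). Let $\varrho=\lim b/h\in[0,\infty)$.

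Fix $\nu>0$ and a smooth $G^0$ with values in a compact subset of $(0,1)$. Let $Y$ be Bernoulli with link
$$
G_n(w)=G^0(w)+\nu^{-1}h\log n\,\sin(\nu t^Tw/h). \tag{7}
$$
This sequence satisfies Assumption 4. Define
$$
k=\int K(w)\cos(\nu t^Tw)\,dw,\qquad l(z)=\int L(y)\cos(\varrho\nu y^T\nabla\vartheta(z))\,dy,
$$
and put $\tilde k=k(2-k)$, $\tilde l=l(2-l)$ and $\pi(z)=\mathbb E\{g|Z=z\}\cos(\nu\vartheta(z)/h)$.

Convolution with $K_h$ multiplies the sine in (7) by $k$. Hence
$$
(a_0,a_1,a_2)=(\tilde k,\ k,\ k\tilde k)\,\pi\log n+O(1).
$$
For smooth $c$, a Taylor expansion of $c$ and $\vartheta$ gives $L_b*\{c\cos(\nu\vartheta/h)\}=lc\cos(\nu\vartheta/h)+o(1)$ uniformly, because $b^2/h\to0$. Propositions 2.1 and 3.1 now yield
$$
\begin{aligned}
\sqrt n\,T/\log n&=-\sqrt n\,\mathbb P_nV\tilde k\tilde l\pi+o_P(1),\\
\sqrt n\,T^*/\log n&=\sqrt n\,\mathbb P_nVkl(1-\tilde k\tilde l)\pi-\sqrt n\,\mathbb P_n\xi Vk\tilde k\tilde l\pi+o_P(1).
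\end{aligned}
$$

**Step 2: a high frequency.** Let $\Xi_n=\sqrt n\,\mathbb P_nVkl\pi$ and $\tau_n^2=\mathbb E\|\Xi_n\|_\mu^2$. Fix $z_0$ with $\|\mathbb E\{g|Z=z_0\}\|_\mu>0$. As a function of $\nu$, $kl(z_0)$ is analytic and equals one at zero, so its zeros are isolated. We take $\nu$ outside this set. Then $\liminf_n\tau_n>0$ by the Riemann–Lebesgue lemma.

As $\nu\to\infty$ we have $k\to0$. If $\varrho=0$, then $l=1$ and we put $c_0=2$. Otherwise $l\to0$ uniformly on $\mathcal Z$ and we put $c_0=4$. In both cases,
$$
\sqrt n\,T/\log n=-c_0\Xi_n+r_1+o_P(1),\qquad \sqrt n\,T^*/\log n=\Xi_n+r_2+o_P(1),
$$
where $\mathbb E\|r_j\|_\mu^2\leq\epsilon_\nu^2\tau_n^2$ and $\epsilon_\nu\to0$ as $\nu\to\infty$.

A centered Gaussian element $N$ with $\mathbb E\|N\|_\mu^2=1$ satisfies $\mathbb Ee^{-y\|N\|_\mu^2}\leq(1+2y)^{-1/2}$. Taking $y=1/(2x^2)$ gives $\Pr(\|N\|_\mu\leq x)\leq2x$. The coupling in the proof of Lemma B.1 applies to $\Xi_n$, so
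$$
\Pr(\|\Xi_n\|_\mu\leq\sqrt{\epsilon_\nu}\,\tau_n)\leq2\sqrt{\epsilon_\nu}+o(1).
$$
By Chebyshev's inequality, outside an event of probability $C\sqrt{\epsilon_\nu}+o(1)$,
$$
\sqrt n\|T\|_\mu\geq\tfrac74\|\Xi_n\|_\mu\log n>0,\qquad \sqrt n\|T^*\|_\mu\leq\tfrac54\|\Xi_n\|_\mu\log n .
$$
The element $\Xi_n$ depends on the sample only. Markov's inequality, applied to the conditional probability that the second bound fails, gives
$$
\liminf_n\Pr(S_n>c^*)\geq1-C\sqrt{\epsilon_\nu}/\alpha. \tag{8}
$$

**Step 3: a fixed link.** Start from $G^{(0)}=1/2$ and $n_0=1$. Given $G^{(j-1)}$, use it as $G^0$ in (7). By (8), we can choose $\nu_j$ and then $n_j>n_{j-1}$ so that the resulting link $G^{(j)}$ gives rejection probability at least $1-1/j$ at sample size $n_j$.

For fixed $\nu_j$, the increment in (7) has supremum norm $O(h\log n)$ and Hölder norm of order $1-1/j$ equal to $O(h^{1/j}\log n)$. Taking $n_j$ large, we make the former at most $2^{-j-2}/n_{j-1}$ and the latter at most $2^{-j}$.

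Then $G=\lim_jG^{(j)}$ has the stated range and smoothness, and $n_j\|G-G^{(j)}\|_\infty\leq2^{-j-2}$. This product bounds the total variation distance between the laws of samples of size $n_j$ under $G$ and under $G^{(j)}$. So the rejection probability under $G$ tends to one along $n_j$. ∎

### B.3 Proofs of Propositions 3.3 and 3.4

*Proposition 3.3.* Part (i) follows from Propositions 2.1 and 3.1 and Lemma B.1.

For (ii), the same propositions give $c^\circ=O_P(\sigma_n^2)$ and $\sqrt{S_n}\geq\sqrt n\|\theta_n\|_\mu-O_P(\sigma_n)$. We have $\|a_0\|_\infty=O(1/h)$, and $\|\widetilde L_b*a_0\|_\infty=O(1/b)$ by (11) below. Boundedness of $\sigma_n$ was shown in the proof of Proposition 3.2(i).

For (iii), we first show that the largest eigenvalue $\lambda_n$ in Lemma B.1 diverges. Suppose it is bounded along a subsequence. Fix $z_0$ with $\varsigma:=g(z_0)\neq0$ in $L^2(\mu)$. By (9) below, $\int\widetilde L_b*a_{0,s}\,\varsigma(s)\,d\mu(s)$ is bounded in $L^2(dz)$ along the subsequence. As a distribution it converges to
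$$
\Big(\int g_s\varsigma(s)\,d\mu(s)\Big)\,\mathcal X_\gamma\cdot\nabla(G\circ q),
$$
with $\mathcal X_\gamma$ as in Appendix C. This limit is therefore in $L^2$. Its first factor is smooth and positive near $z_0$. In local coordinates whose first $d$ components are $q$, its second factor is $\gamma^T\nabla G$. So $\gamma^T\nabla G$ is square integrable near $q(z_0)$. As $z_0$ was arbitrary, this contradicts the hypothesis.

Thus $\sigma_n^2\geq\lambda_n\to\infty$. The drift $\sqrt n\theta_n$ is bounded in every $C^N(\mathcal S)$, so it is an admissible remainder in Lemma B.1. ∎

*Proposition 3.4.* Part (i) is Proposition 3.3(i) at $\beta_0$.

For (ii), note that Lemma A.1(ii) rests only on Lemma C.1(i). That bound is uniform in $\beta$ once $\beta$ is added to the grid in its proof. Hence, uniformly in $(\beta,s)$,
$$
T=\mathbb P_nYg_\beta+o_P(1),\qquad T^\circ-T=\mathbb P_n\xi(Y-\widehat G_\beta)g_\beta+o_P(1).
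$$
The first average converges uniformly to $\mathbb E\{Yg_\beta\}$, whose norm is continuous and positive on $B$. In the second, the coefficients of $\xi_i$ are uniformly $O_P(1)$ and are Lipschitz in $(\beta,s)$ with constant $O_P(1/h)$. Hoeffding's inequality on a grid, applied conditionally on the sample, shows that this average is uniformly $o_P(1)$. So $\sup_\beta c^\circ(\beta)/n\to0$ in probability, while $\inf_\beta S_n(\beta)/n$ has a positive limit. ∎

### B.4 Two Lemmas

Let $N_n$ be a centered Gaussian element of $L^2(\mu)$ with the covariance of $\rho$. Let $\lambda_n$ be the largest eigenvalue of this covariance, and let $\mathbb F_n$ be the distribution function of $\|N_n\|_\mu^2$. A remainder is *admissible* if it equals $r+r'$, where $\|r\|_{C^N(\mathcal S)}=o_P(\sqrt{\lambda_n})$ for every $N$, and $\|r'\|_\mu=O_P(n^{-\kappa}\sigma_n)$ for some $\kappa>0$.

**Lemma B.1.** *We have $\liminf_n\lambda_n>0$. Let $\Theta$ and $\Theta^*$ differ from $\sqrt n\,\mathbb P_n\rho$ and $\sqrt n\,\mathbb P_n\xi\rho$, respectively, by admissible remainders. Let $B_n$ be any element of $L^2(\mu)$ that depends on the sample only. Then, uniformly in $x$,*
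$$
\begin{aligned}
\Pr(\|\Theta\|_\mu^2\leq x)&=\mathbb F_n(x)+o(1),\\
{\Pr}^*(\|\Theta^*\|_\mu^2\leq x)&=\mathbb F_n(x)+o_P(1),\\
{\Pr}^*(\|\Theta^*+B_n\|_\mu^2\leq x)&\leq\mathbb F_n(x)+o_P(1).
\end{aligned}
$$

*Proof.* **Step 1: the covariance.** Write $(\cdot,\cdot)_\mu$ for the inner product of $L^2(\mu)$. Conditioning on $(U,D)$ and using Assumption 2(ii) gives $\mathbb E(\rho,\varsigma)_\mu^2\geq c\,\mathbb E(g,\varsigma)_\mu^2$. Together with the triangle inequality and the bounds on $V$, this yields
$$
\mathbb E(\rho,\varsigma)_\mu^2\asymp\mathbb E(g,\varsigma)_\mu^2+\int(\widetilde L_b*a_0(z),\varsigma)_\mu^2\,dz, \tag{9}
$$
uniformly in $\varsigma\in L^2(\mu)$ and large $n$. In particular $\liminf\lambda_n>0$.

For every $N$ we have $\|\rho\|_{C^N(\mathcal S)}\leq C_N/h$. Fix $\epsilon>0$. Polynomial approximation gives an orthogonal projection $\Pi$ of rank $J\leq n^\epsilon$ with $\|\rho-\Pi\rho\|_\mu\leq1/n$ for large $n$. Hence $\sigma_n^2=O(n^\epsilon\lambda_n)$ for every $\epsilon>0$.

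**Step 2: coupling.** We use Yurinskii's theorem (Pollard, 2002, Chapter 10). A sum of independent centered vectors in $\mathbb R^J$, whose third absolute moments add up to $m_3$, can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3y$ with probability at most
$$
Cp_0(1+|\log p_0|/J),\qquad p_0=Jm_3/y^3 .
$$
For $\sqrt n\,\mathbb P_n\Pi\rho$ we have $m_3\leq C\sigma_n^2/(h\sqrt n)=o(\sigma_n^2n^{-1/4})$. With $\epsilon,\kappa\leq1/20$ and $y=n^{-\kappa}\sigma_n$, we get $p_0\to0$.

The same argument applies conditionally to $\sqrt n\,\mathbb P_n\xi\Pi\rho$. Its conditional covariance $\widehat\Sigma$ and the covariance $\Sigma$ of $\Pi\rho$ satisfy $\|\widehat\Sigma-\Sigma\|_F=O_P(\sigma_n/(h\sqrt n))$ in Frobenius norm. The Powers–Størmer inequality bounds $\|\widehat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2$ by the trace norm of $\widehat\Sigma-\Sigma$. This is at most $\sqrt J\|\widehat\Sigma-\Sigma\|_F=o_P(y^2)$. So the Gaussian vector may again be given covariance $\Sigma$.

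**Step 3: the remainders.** Let $(e_j)$ be the trigonometric system of a cube containing $\mathcal S$ in its interior, ordered by frequency. Put $\mathcal C=\{\sum_jx_je_j:|x_j|\leq j^{-2}\}$. For large $N$, a fixed multiple of $\mathcal C$ contains the unit ball of $C^N(\mathcal S)$.

Let $\mathcal B$ be the unit ball of $L^2(\mu)$. For some $\epsilon_n\to0$ and a small $\kappa>0$, the sum of the remainder and the coupling error lies, with probability tending to one, in the symmetric convex set
$$
\mathcal C_n=\epsilon_n\sqrt{\lambda_n}\,\mathcal C+n^{-\kappa}\sigma_n\mathcal B .
$$
We have $\mathbb E\sup_{e\in\mathcal C}|(N_n,e)_\mu|\leq C\sqrt{\lambda_n}$, and $n^{-\kappa}\sigma_n^2=o(\lambda_n)$ by Step 1. Therefore
$$
\sup_{e\in\mathcal C_n}\big|\|N_n+e\|_\mu^2-\|N_n\|_\mu^2\big|=o_P(\lambda_n). \tag{10}
$$
The variable $\|N_n\|_\mu^2$ is $\lambda_n\chi_1^2$ plus an independent term. So it falls in any interval of length $y\lambda_n$ with probability at most $\sqrt y$. With (10), this proves the first two statements.

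For the third, Anderson's (1955) inequality says that translating a centered Gaussian element cannot increase the probability of a symmetric convex set. Hence
$$
{\Pr}^*(\|\Theta^*+B_n\|_\mu^2\leq x)\leq\Pr(N_n\in\sqrt x\,\mathcal B+\mathcal C_n)+o_P(1)\leq\mathbb F_n(x)+o_P(1).\qquad∎
$$

**Lemma B.2.** *If $h/b\to0$, then $\mathbb E\|\rho^*-\rho\|_\mu^2=O(n^{-2\kappa}\sigma_n^2)$ for some $\kappa>0$.*

*Proof.* For bounded $\Gamma$ and $u'=(x',z')$, define
$$
\mathcal A[\Gamma](z)=\int\Gamma(q(u'))\,k(z,u')\,du',\qquad k(z,u')=-\operatorname{div}_{u'}\Big\{\mathcal X_\gamma(z')\frac{g(u')f(u')}{f_Z(z')}\widetilde L_b(z-z')\Big\}.
$$
For smooth $\Gamma$, integration by parts shows that $\mathcal A[\Gamma]=\widetilde L_b*a[\Gamma]$. The kernel has the form $\sum_{|j|\leq1}c_j(u')\partial^j\widetilde L_b(z-z')$ with fixed $c_j\in C_c^\infty$. So, for any bandwidths,
$$
\|\nabla_z^N\mathcal A[\Gamma]\|_\infty\leq C_Nb^{-N-1}\|\Gamma\|_\infty,\qquad N\geq0. \tag{11}
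$$

We next show that differentiating the link is nearly the same as differentiating $\mathcal A[\Gamma]$. Let $t$ range over a bounded set, and let $\mathcal Y_t$ be the $z$-component of $\mathcal X_t$. For smooth $\Gamma$,
$$
\mathcal A[t^T\nabla\Gamma](z)=-\int\Gamma(q(u'))\operatorname{div}_{u'}\{\mathcal X_t(z')k(z,u')\}\,du'.
$$
On the support of $k$ we have $|z-z'|\leq Cb$. Hence
$$
-\operatorname{div}_{u'}(\mathcal X_tk)=\mathcal Y_t(z')\cdot\nabla_zk+O(b^{-p-1})=\mathcal Y_t(z)\cdot\nabla_zk+O(b^{-p-1}).
$$
Integrating over this support gives
$$
\mathcal A[t^T\nabla\Gamma]=\mathcal Y_t\cdot\nabla_z\mathcal A[\Gamma]+O(\|\Gamma\|_\infty/b). \tag{12}
$$

Let $\|\cdot\|$ be the norm of $L^2(dz\otimes\mu)$, and put $\Phi(y)=\mathcal A[G(\cdot+yt)]$. Suppose first that $G$ is smooth. Since $h/b$ is a negative power of $n$, we can fix $\epsilon,\kappa>0$ with $n^\epsilon h/b=O(n^{-\kappa})$. Split the Fourier transform of $\Phi$ in $z$ at frequency $n^\epsilon/b$, and use (11) with $N$ large:
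$$
\|\nabla_z\Phi\|\leq\frac{n^\epsilon}{b}\|\Phi\|+C_Nn^{-\epsilon(N-1)}b^{-2}\leq\frac{Cn^\epsilon}{b}(1+\|\Phi\|).
$$
By (12), $\|\Phi'(y)\|$ obeys the same bound. Gronwall's inequality gives
$$
\sup_{|y|\leq h}\|\Phi(y)-\Phi(0)\|\leq Cn^{-\kappa}(1+\|\mathcal A[G]\|).
$$
The constant depends on $G$ only through $\|G\|_\infty$. By mollification, the bound extends to every bounded measurable $G$.

Now take $y=-h$ and integrate over $t$ against $\widetilde K$ and against $\widetilde K*K$. We obtain
$$
\|\widetilde L_b*a_j-\mathcal A[G]\|\leq Cn^{-\kappa}(1+\|\mathcal A[G]\|),\qquad j=0,2.
$$
The case $j=0$ and (9) show that $1+\|\mathcal A[G]\|\leq C\sigma_n$. Taking the difference of the two cases proves the lemma. ∎

## C Auxiliary Lemmas

**Lemma C.1.** *Let $Q$ be a function of one observation and its multiplier, which may depend on $(n,s)$. Suppose it is uniformly bounded and uniformly Lipschitz in $s$. The following hold uniformly in $s$.*

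*(i) $(\mathbb P_n-P)\omega QK_h(\cdot-W)=O_h(d_G)$ and $(\mathbb P_n-P)QL_b(\cdot-Z)=O_b(d_H)$. Here $K$ and $L$ may be replaced by any $C_c^\infty$ functions.*

*(ii) If $\ell=O_h(n^{-1/4})$ and $\eta=O_b(d_H)$, then $(\mathbb P_n-P)\omega Q\ell(W)$ and $h^{-1}(\mathbb P_n-P)Q\eta(Z)$ are $o_P(n^{-1/2})$.*

*Proof.* (i) In the first case, the summands and their variances are $O(h^{-d})$. Apply Bernstein's inequality on a grid in $(w,s)$ of polynomial cardinality, and use Lipschitz continuity between grid points. Each derivative in $w$ changes the kernel and contributes a factor $1/h$. The second case is the same.

(ii) On a bounded convex subset of $\mathbb R^d$, the unit ball of $C^\lambda$ has metric entropy $O(\epsilon^{-d/\lambda})$ in supremum norm. For $\lambda>d/2$, the bracketing maximal inequality therefore gives
$$
\sup_s\sup_{\|\ell\|_{C^\lambda}\leq1}|(\mathbb P_n-P)\omega Q\ell(W)|=O_P(n^{-1/2}).
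$$
See van der Vaart and Wellner (1996, Theorems 2.7.1 and 2.14.2). By interpolation, $\|\ell\|_{C^\lambda}=O_P(n^{-1/4}h^{-\lambda})$. This is $o_P(1)$ for $\lambda$ close to $d/2$, because $h^{-d/2}\leq\sqrt n\,d_G=O(n^{1/4-\kappa})$. The same argument applies to $\eta/h=O_b(n^{-1/4})$, with $(b,p)$ in place of $(h,d)$. ∎

The Jacobian $q'=(A_1,\ A_2+\gamma\nabla H(z)^T)$ depends on $z$ only. So does the smooth vector field $\mathcal X_t=q'^T(q'q'^T)^{-1}t$, which is defined near $\mathcal Z$ and satisfies
$$
\mathcal X_t\cdot\nabla(\Gamma\circ q)=(t^T\nabla\Gamma)\circ q. \tag{13}
$$
The commutator bounds in the next lemma are versions of the lemma of Friedrichs (1944).

**Lemma C.2.** *Let $\Gamma_n$ be uniformly bounded, supported in a fixed compact set, and relatively compact in $L^2$. Let $c\in C_c^\infty$.*

*(i) If $\ell$ is smooth and supported in a small fixed neighborhood of $\operatorname{supp}\omega$, the image of $\ell(u)du$ under $q$ has a density whose $C^N$ norm is at most $C_N\|\ell\|_{C^N}$. The map $e\mapsto\int\ell(x,\cdot)e(q(x,\cdot))\,dx$ is bounded on $L^2$ and preserves the relation $\approx0$.*

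*(ii) For $J\in\{K,\widetilde K\}$, we have $J_h*\Gamma_n-\Gamma_n\approx0$ and $\nabla\{J_h*(c\Gamma_n)-cJ_h*\Gamma_n\}\approx0$.*

*(iii) $\|a[\Gamma]\|_{\mathbb H^{-1}}\leq C\|\Gamma\|_{L^2}$. If $a_n$ is relatively compact in $\mathbb H^{-1}$, then $\|L_b*(ca_n)-cL_b*a_n\|_{L^2}\to0$.*

*Proof.* (i) Take a finite partition of unity and local coordinates whose first $d$ components are $q$. Integrating out the other coordinates gives the density and its bound. It also gives $\int|\ell|\,e(q(u))^2du\leq C\|e\|_{L^2}^2$. The Cauchy–Schwarz inequality in $x$ then proves the $L^2$ bound. The bound against smooth test functions follows by applying the first claim to $\ell$ times the test function.

(ii) The second operator has kernel
$$
\nabla J_h(w-w')\{c(w')-c(w)\}-\nabla c(w)J_h(w-w').
$$
This is $O(h^{-d})$ and vanishes for $|w-w'|>Ch$. So both operators are uniformly bounded on $L^2$ and on $L^\infty$. They tend to zero on $C_c^\infty$, and hence uniformly on compact subsets of $L^2$. Against a smooth test function, move the gradient and the convolution onto that function. The order of $J$ then gives the bound $O(h^r)$.

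(iii) By (13),
$$
\int a[\Gamma]\ell=-\int(\Gamma\circ q)\operatorname{div}(\mathcal X_\gamma gf\ell/f_Z).
$$
By (i), this is at most $C\|\Gamma\|_{L^2}\|\ell\|_{\mathbb H^1}$. The kernel bound in (ii) shows that $a\mapsto L_b*(ca)-cL_b*a$ is uniformly bounded from $L^2$ to $\mathbb H^1$. It is antisymmetric, so it is also uniformly bounded from $\mathbb H^{-1}$ to $L^2$. Its norm on $L^2$ is $O(b)$, and $L^2$ is dense in $\mathbb H^{-1}$. It therefore tends to zero uniformly on compact subsets of $\mathbb H^{-1}$. ∎

## References

Anderson, T. W. (1955): "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, 6.

Bierens, H. J. (1982): "Consistent model specification tests," *Journal of Econometrics*, 20.

Blundell, R. W. and J. L. Powell (2004): "Endogeneity in semiparametric binary response models," *Review of Economic Studies*, 71.

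Cavaliere, G. and I. Georgiev (2020): "Inference under random limit bootstrap measures," *Econometrica*, 88.

Chen, X. and W. Y. Gao (2025): "Thin sets are not equally thin: Minimax learning of submanifold integrals," arXiv:2507.12673.

Escanciano, J. C. (2026): "Locally robust kernel specification tests for conditional moment restrictions," arXiv:2607.24382.

Escanciano, J. C., D. Jacho-Chávez, and A. Lewbel (2014): "Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing," *Journal of Econometrics*, 178.

Escanciano, J. C. and T. Pérez-Izquierdo (2023): "Automatic locally robust GMM with machine-learning-generated regressors," arXiv:2301.10643, version of March 2026.

Friedrichs, K. O. (1944): "The identity of weak and strong extensions of differential operators," *Transactions of the American Mathematical Society*, 55.

Hahn, J. and G. Ridder (2013): "Asymptotic variance of semiparametric estimators with generated regressors," *Econometrica*, 81.

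Härdle, W. and J. S. Marron (1991): "Bootstrap simultaneous error bars for nonparametric regression," *Annals of Statistics*, 19.

Jin, Z., Z. Ying, and L. J. Wei (2001): "A simple resampling method by perturbing the minimand," *Biometrika*, 88.

Lapenta, E. (2022): "A bootstrap specification test for semiparametric models with generated regressors," arXiv:2212.11112, version of October 2023.

Mammen, E., C. Rothe, and M. Schienle (2012): "Nonparametric regression with nonparametrically generated covariates," *Annals of Statistics*, 40.

Mammen, E., C. Rothe, and M. Schienle (2016): "Semiparametric estimation with generated covariates," *Econometric Theory*, 32.

Newey, W. K., F. Hsieh, and J. M. Robins (2004): "Twicing kernels and a small bias property of semiparametric estimators," *Econometrica*, 72.

Newey, W. K., J. L. Powell, and F. Vella (1999): "Nonparametric estimation of triangular simultaneous equations models," *Econometrica*, 67.

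Pollard, D. (2002): *A User's Guide to Measure Theoretic Probability*, Cambridge University Press.

Rivers, D. and Q. H. Vuong (1988): "Limited information estimators and exogeneity tests for simultaneous probit models," *Journal of Econometrics*, 39.

Song, K. (2012): "On the smoothness of conditional expectation functionals," *Statistics & Probability Letters*, 82.

van der Vaart, A. W. and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer.

Wu, J., M. Bonvini, E. H. Kennedy, J. E. Brand, and Y. Xie (2026): "On regression with estimated covariates and conditional effects given the propensity score," arXiv:2607.27685.
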